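\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Ent}{\mathrm{Ent}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{On a zero--one law for robustness\\ of discrete time optimal filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An alternative is established for the optimal filter of an arbitrary hidden Markov model. Either perturbations of average size $q$ per step cause a mean total variation error $O(q)$ uniformly in time, or the worst error is at least one for every $q>0$. In the first case the time-averaged error is also bounded, up to a constant, by the square root of the relative entropy per step, whatever the true law of the process. A sufficient condition for the first case is given which requires no recurrence of the signal.
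\end{abstract}

\section{Introduction}
A filter is nearly always run with a slightly wrong model, and it is an old question whether the errors made on each step pile up. For uniformly mixing signals they do not. The Birkhoff metric method of Atar and Zeitouni \cite{AZ} gives exponential forgetting, and Le Gland and Oudjane \cite{LGO} derived from it a bound which is uniform in time and linear in the size of the perturbation; see \cite{CvH} for finite chains in continuous time. Kleptsyna and Veretennikov \cite{KV16}, building on \cite{KV08}, obtained the linear bound for exponentially recurrent signals with local mixing. Their theorem needs bounded likelihood ratios and almost uninformative observations, which rules out Gaussian noise, and other types of recurrence were left open.

Several other results go beyond uniform mixing. For ergodic signals, approximate filters converge in time average, without a rate \cite{BK, vH}. For some non-ergodic signals with accurate observations, truncated filters converge uniformly in time \cite{OR, HC}. Gonz\'alez, Akyildiz, Crisan and M\'{\i}guez \cite{GACM} obtain a linear bound for wrong dynamics, provided that the Bayes updates are non-expansive on average and a joint contraction coefficient is less than one. Del Moral and Gerber \cite{DMG} allow unstable dynamics and prove a pathwise bound of order $\Delta\ln(1/\Delta)$, where $\Delta$ is the local error. There the likelihoods must confine the filter, and the observations must satisfy a compatibility condition which random data meet, in general, only on finite horizons.

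Our aim is to show that the linear bound of \cite{KV16} does not depend on any structure of this kind. With no assumption on the signal or on the observations, we prove that if the worst error is less than one for a single size of perturbation, then it is linear in that size. The true process need not be Markov or stationary, and the bound extends to unbounded likelihood ratios. To obtain the sharp rate it is therefore enough to exclude one extreme situation, and this can be done by a short argument. In this way we cover the models of \cite{KV16} with arbitrary observations, and also detectable systems, whose signal may be slowly recurrent, transient or exponentially growing. For linear systems with non-Gaussian noise we determine exactly which side of the alternative occurs. Our bounds are in expectation and concern absolutely continuous perturbations; unlike those of \cite{DMG}, they do not apply to particle approximations.

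Some of the tools are classical. The telescopic sum is used as in \cite{LGO, KV16}, and the representation of the error by two conditional expectations comes from the intrinsic approach \cite{CLvH}. Relative entropy was applied to filtering errors in \cite{COC}. The key construction, in Lemma \ref{Le3}, is a conditional version of Griffeath's maximal coupling \cite{Gr}, and the statement is in the spirit of the zero--two law for Markov operators \cite{OS}. Our sufficient condition is modelled on Harris' theorem in the form given in \cite{HM}.

Section 2 contains the setting, the results and four lemmata. The lemmata are proved in Section 3, the main Theorem \ref{Thm1} in Section 4, and the sufficient conditions in Section 5.

\section{Setting and Main Result}
The signal $\{X_n, n\ge 0\}$ and the observations $\{Y_n, n\ge 1\}$ are coordinate processes with values in Polish spaces. Let
\[
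\cF_n=\sigma(X_{0:n},Y_{1:n}),\qquad \cG_n=\sigma(X_n,Y_{1:n}),\qquad \cY_n=\sigma(Y_{1:n}),
\]
with $\cF_{-1}$ and $\cY_0$ trivial. A {\em model} is a law $\bbP'$ defined by an initial distribution $\mu'_0$ and Borel kernels $\Pi_n$:
\begin{equation}\label{model}
\bbP'[X_n\in dx',\,Y_n\in dy\mid \cF_{n-1}]=\Pi_n(X_{n-1},Y_{1:n-1};dx',dy).
\end{equation}
A hidden Markov model corresponds to $\Pi_n=P(x,dx')\Xi(x',dy)$. The example to keep in mind is the system
\begin{equation}\label{system}
X_n=f(X_{n-1})+\xi_n,\qquad Y_n=h(X_n)+\eta_n \qquad (n\ge 1),
\end{equation}
where $X_n\in\bbR^d$, $Y_n\in\bbR^{d'}$, the functions $f,h$ are Borel, and $(\xi_n)$, $(\eta_n)$ are IID sequences independent of each other and of $X_0$.

The statistician computes the filter from $\bbP'$, while the data follow another law $\bbP$. By an {\em exact law} we mean any probability $\bbP$ which is absolutely continuous with respect to $\bbP'$ on each $\cF_n$. Denote
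\[
L_n=\frac{d\bbP}{d\bbP'}\Big|_{\cF_n},\qquad L_{-1}=1,\qquad \ell_n=\ln\frac{L_n}{L_{n-1}},\qquad \Ent_n=\bbE\ln L_n .
\]
The variables $\ell_n$ are defined $\bbP$-a.s., and $\bbE,\bbE'$ are the expectations under $\bbP,\bbP'$. A wrong initial distribution is accounted for by $\ell_0$.

\subsection{Main result}
The exact filter, the wrong filter and the error are
\[
\mu_n=\bbP[X_n\in\cdot\mid\cY_n],\qquad \mu'_n=\bbP'[X_n\in\cdot\mid\cY_n],\qquad
e_n(\bbP)=\bbE\|\mu'_n-\mu_n\|_{TV}.
\]
The norm is the total mass of the variation, so that $0\le e_n\le 2$.

Let us recall the result to be improved. In \cite{KV16} both laws are hidden Markov models on $\bbR^d$, with kernels and observation densities $(Q,\Psi)$ and $(P,\Xi)$, and with a common initial distribution having an exponential moment. The bound $\sup_n e_n\le Cq$ is obtained under five conditions. Condition (A1) bounds the Birkhoff distance between $Q\Psi$ and $P\Xi$ by $q$, and implies $|\ell_n|\le q$ for all $n$. The other four are imposed on both models. For the wrong one they read as follows: (A2) for each $r$, $P(x,dx')\le C_rP(v,dx')$ whenever $|x|,|v|,|x'|\le r$; (A3) $\Xi>0$; (A4) $\int e^{c|x'|}P(x,dx')\le\gamma e^{c|x|}+K$ with $\gamma<1$; (A5) $\Xi(x,y)/\Xi(x',y)\le 1+\delta$ with $(1+\delta)\gamma<1$.

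\subsection*{Assumptions}
The first two conditions measure the size of the perturbation.
\begin{enumerate}
\item[(B1)] --- perturbations small on average ---

An exact law is called {\em $q$-close at time $n$} if, $\bbP'$-a.s.,
\[
e^{-q(n-k)}L_k\le L_n\le e^{q(n-k)}L_k,\qquad -1\le k<n,
\]
that is, if all the averages $(\ell_{k+1}+\dots+\ell_n)/(n-k)$ lie in $[-q,q]$. Under (A1) this holds at every time. The {\em modulus} of the model is
\[
\omega(q)=\sup\{e_n(\bbP):\ n\ge0,\ \bbP \mbox{ is $q$-close at time } n\}.
\]

\item[(B1$'$)] --- unbounded perturbations ---

For all $n\ge0$, \ $\bbE\ell_n\le q^2$ \ and \ $\bbE[(\ell_n)_+^2\mid\cF_{n-1}]\le q^2$.
\end{enumerate}
The remaining conditions concern the model only. They are not used in Theorem~\ref{Thm1}.
\begin{enumerate}
\item[(B2)] --- Lyapunov condition along the observations ---

There are Borel functions $V_n=V_n(x_{0:n},y_{1:n})\ge0$ and constants $\gamma\in(0,1)$, $K>0$ such that
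\[
\bbE'V_0<\infty,\qquad \bbE'[V_{n+1}\mid\cF_n]\le\gamma V_n+K,\quad n\ge 0 .
\]

\item[(B3)] --- local overlap ---

For each $R$ there are $m\ge1$ and $\epsilon\in(0,1]$ with the following property. For any $k$, let two histories $(x_{0:k},y_{1:k})$ and $(x'_{0:k},y_{1:k})$ with the same observations both satisfy $V_k\le R$. Then the two laws of $(X_{k+m},Y_{k+1:k+m})$ obtained by continuing them with the kernels (\ref{model}) are at total variation distance at most $2(1-\epsilon)$.

\item[(B4)] --- detectability of the system (\ref{system}) ---

There are $\beta\in(0,1)$ and $M$ such that, for all $n\ge0$ and all sequences $x_{0:n}$, $x'_{0:n}$,
\[
|f(x_n)-f(x'_n)|\le M\Big(1+\beta^n|x_0-x'_0|+\sum_{j=1}^n\beta^{n-j}\big(|w_j-w'_j|+|h(x_j)-h(x'_j)|\big)\Big),
\]
where $w_j=x_j-f(x_{j-1})$ and $w'_j=x'_j-f(x'_{j-1})$.

This is a large scale version of exponential incremental input/output-to-state stability, the usual notion of detectability for nonlinear systems \cite{SW, KM}.
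\end{enumerate}

Our main result is as follows.

\begin{Theorem}\label{Thm1}
For every model (\ref{model}) exactly one of the following statements is true:
\begin{enumerate}
\item[(i)] there is a constant $C$ such that $\omega(q)\le Cq$ for all $q>0$;
\item[(ii)] $\omega(q)\ge1$ for all $q>0$.
\end{enumerate}
In case (i) the constant $C$ may be chosen so that, in addition, every exact law satisfying {\rm (B1$'$)} obeys
\begin{equation}\label{unif}
\sup_n\bbE\|\mu'_n-\mu_n\|_{TV}\le Cq,
\end{equation}
and every exact law, without restriction, obeys
\begin{equation}\label{entr}
\frac1{n+1}\sum_{k=0}^n\bbE\|\mu'_k-\mu_k\|_{TV}\le C\sqrt{\frac{\Ent_n}{n+1}},\qquad n\ge0 .
\end{equation}
If $\omega(q_0)\le1-\delta_0$ with $q_0,\delta_0>0$, then $C$ depends only on $q_0$ and $\delta_0$.
\end{Theorem}

We call the model {\em robust} in case (i).

\begin{Theorem}\label{Thm2}
Under {\rm (B2)} and {\rm (B3)} the model is robust. The constant $C$ depends only on $\gamma$ and on the values of $m,\epsilon$ for $R=8(\bbE'V_0+2K/(1-\gamma))$.
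\end{Theorem}

\begin{Corollary}\label{Cor1}
Let $\Pi_n=P(x,dx')\Xi(x',dy)$, where $P$ satisfies {\rm (A2)} and {\rm (A4)}, the distribution $\mu'_0$ has an exponential moment, and $\Xi$ is an arbitrary kernel. Then the model is robust, with $C$ independent of $\Xi$. In particular, the theorem of \cite{KV16} holds without {\rm (A3)} and {\rm (A5)}, for non-Markov exact laws, and with {\rm (B1$'$)} allowed in place of {\rm (A1)}.
\end{Corollary}

\begin{Corollary}\label{Cor2}
In the model (\ref{system}), let $\xi_1$ have an almost everywhere positive density, and let $\bbE'(|X_0|^s+|\xi_1|^s+|\eta_1|^s)<\infty$ for some $s>0$.
\begin{enumerate}
\item[(a)] Under {\rm (B4)} the model is robust.
\item[(b)] If $f(x)=Ax$ and $h(x)=Hx$, then the model is robust if and only if the pair $(A,H)$ is detectable.
\end{enumerate}
\end{Corollary}

Recall that $(A,H)$ is detectable if all eigenvalues of $A$ on the invariant subspace $U=\bigcap_{i=0}^{d-1}\ker HA^i$ have modulus less than one. Equivalently, $A-GH$ has spectral radius less than one for some matrix $G$ (see \cite{So}).

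\begin{Remark}
Here are some situations where (B4) and (B1$'$) hold.

{\it Example 1.} Let $f$ be Lipschitz and $|x-x'|\le M'(1+|h(x)-h(x')|)$. Then (B4) is immediate. The Lipschitz constant and the signal-to-noise ratio are arbitrary. This covers random walks, polynomially recurrent signals and unstable ones, with Gaussian or Cauchy noise.

{\it Example 2.} Let $f(x)-Ax$ and $h(x)-Hx$ be bounded, with $(A,H)$ detectable. The difference $z_j=x_j-x'_j$ satisfies
\[
z_{j+1}=(A-GH)z_j+GHz_j+w_{j+1}-w'_{j+1}+O(1),
\]
and $|Hz_j|\le|h(x_j)-h(x'_j)|+O(1)$. Iteration gives (B4) with any $\beta<1$ exceeding the spectral radius of $A-GH$.

{\it Example 3.} Let the noises in (\ref{system}) be standard Gaussian. Suppose that the exact system has the same initial law, an extra $\cF_{n-1}$-measurable term $u_n$ in the first equation, and an extra $\cF_{n-1}\vee\sigma(X_n)$-measurable term $v_n$ in the second, with $|u_n|,|v_n|\le t\le1$. In terms of the noises of the exact system,
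\[
\ell_n=u_n\cdot\xi_n+v_n\cdot\eta_n+(|u_n|^2+|v_n|^2)/2 .
\]
So (B1$'$) holds with $q=3t$, although $\ell_n$ is unbounded.
\end{Remark}

\begin{Remark}
Both sides of the alternative are sharp. If $X_n\equiv X_0$ is uniform on two points and $Y_n$ is constant, then $\omega\equiv1$. Next, for any model with $\omega\not\equiv0$ there are $n$ and $\bbP$ with $L_n$ bounded and $e_n(\bbP)>0$. As $t\to0$, the law $(1-t)\bbP'+t\bbP$ is $O(t)$-close at time $n$, and its error equals $te_n(\bbP)$ by (\ref{semi}) below. Hence $\liminf_{q\to0}\omega(q)/q>0$.
\end{Remark}

\begin{Remark}
The averaging in (B1) is essential for the alternative. Let $\omega_1(q)$ be the modulus over the smaller class of laws with $\ell_0=0$ and $|\ell_n|\le q$. It may tend to zero arbitrarily slowly. Take $X_n=(T,B_n)$ and $Y_n=(T,W_n)$, where $T$ is a random positive integer, $B_n$ is a symmetric sign which flips with probability $1/(10T)$ on each step, and $W_n$ are independent fair signs. Theorem \ref{Thm2} with $V_n=0$ applies for each value of $T$, so $\omega_1(q)\le\bbE'\min(2,C_Tq)\to0$. Now let the exact observations have $\bbE[W_k\mid X]=qB_k/3$, and take $n=\lceil 9/q^2\rceil$. Given $T\ge n$, there is no flip up to time $n$ with probability at least $0.9$. By the central limit theorem, for small $q$,
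\[
\omega_1(q)\ge\bbE[B_n\,{\rm sign}(W_1+\dots+W_n);\,T\ge n]\ge(0.9\cdot0.68-0.1)\,\bbP'(T\ge n).
\]
\end{Remark}

\begin{Remark}
The kernels (\ref{model}) may contain an estimator $\theta_{n-1}(Y_{1:n-1})$ of an unknown parameter $\theta^*$, a situation mentioned as a motivation in \cite{KV16}. Suppose that these kernels satisfy (B2) and (B3), that $\ell_0=0$, and that $\bbE[\ell_n\mid\cF_{n-1}]\le\varphi(\theta_{n-1})$, where $\varphi$ is bounded and $\varphi(\theta)\to\varphi(\theta^*)=0$ as $\theta\to\theta^*$. By (\ref{entr}), consistency in probability is then enough for the time-averaged error to vanish.
\end{Remark}

\subsection{Auxiliary results}
Fix $n$. For an integrable $F$ let $\hat F=\bbE'[F\mid\cY_n]$. If $F\ge0$, let $\pi[F]$ be the conditional law of $X_n$ given $\cY_n$ under the measure $F\,d\bbP'$. On $\{\hat F>0\}$ it has the density $\bbE'[F\mid\cG_n]/\hat F$ with respect to $\mu'_n=\pi[1]$. Therefore the seminorm $N_n(F)=\bbE'\big|\bbE'[F\mid\cG_n]-\hat F\big|$ satisfies
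\begin{equation}\label{semi}
N_n(F)=\bbE'\big[\hat F\,\|\pi[F]-\mu'_n\|_{TV}\big]\ \ (F\ge0),\qquad e_n(\bbP)=N_n(L_n),
\end{equation}
and clearly $N_n(F)\le2\bbE'|F|$. If two exact laws $\bbP^+,\bbP^-$ coincide on $\cY_n$, then
\begin{equation}\label{two}
\big\|(\bbP^+-\bbP^-)|_{\cG_n}\big\|_{TV}=N_n(L_n^+-L_n^-)\le e_n(\bbP^+)+e_n(\bbP^-).
\end{equation}
Upper signs are labels; positive and negative parts are denoted by lower signs.

For $a>0$ and an exact law $\bbP$, we truncate the likelihood ratio so that it grows at rate at most $a$:
\[
S_n=S_n^a=\min_{-1\le k\le n}e^{a(n-k)}L_k,\qquad\mbox{so that}\quad S_{-1}=1,\quad S_n=L_n\wedge e^aS_{n-1}.
\]
Then $D_n=\ln(L_n/S_n)$ follows Lindley's queueing recursion $D_n=(D_{n-1}+\ell_n-a)_+$, with $D_{-1}=0$. Put
\[
p_n=p_n^a(\bbP)=\bbP(D_n>0),\qquad \kappa_n=\bbE\ell_n,\qquad \Delta_n^2=\bbE'\big(\sqrt{L_n}-\sqrt{L_{n-1}}\big)^2 .
\]
Thus $p_n^a$ is the probability that one of the upper bounds in (B1) fails for $q=a$.

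Call two exact laws {\em confusable at time $n$} if they coincide on $\cY_n$ and are mutually singular on $\cG_n$. Robustness will turn out to be equivalent to the following condition holding for some $a\in(0,1]$.
\begin{enumerate}
\item[(C$_a$)] For every $n$, any laws $\bbP^+,\bbP^-$ confusable at time $n$ satisfy
\[
p_n^a(\bbP^+)+p_n^a(\bbP^-)\ge a .
\]
\end{enumerate}

\begin{Lemma}\label{Le1}
For any exact law, $a>0$ and $-1\le k<n$, we have $\Delta_n^2\le\kappa_n\le\infty$ and
\begin{gather}
\bbE'(L_n-S_n)\le p_n,\qquad \bbE'|L_n-L_k|\le2\big(p_n+e^{a(n-k)}-1\big),\label{loss}\\
a\sum_{t=k+1}^np_t\le\bbE D_k+\sum_{t=k+1}^n\big(\kappa_t+\sqrt{\kappa_t}\big).\label{queue}
\end{gather}
\end{Lemma}

\begin{Lemma}\label{Le2}
For any $q>0$ and $\delta\in(0,1)$ there is $a\in(0,1)$, depending only on $q$ and $\delta$, such that $p_n^a(\bbP)\le a$ implies $e_n(\bbP)\le\omega(q)+\delta$.
\end{Lemma}

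For an integrable $\rho\ge0$ let $\bbE^\rho[\,\cdot\mid\cdot\,]$ be the conditional expectation under $\rho\,d\bbP'$, and for a bounded $g$ let
\[
\Theta_n(\rho,g)=\bbE'\Big[\rho\,\big|\bbE^\rho[g\mid\cG_n]-\bbE^\rho[g\mid\cY_n]\big|\Big].
\]
In the next two lemmata $0\le k\le n$, $a\in(0,1]$, and $S^a$ is built from an arbitrary exact law.

\begin{Lemma}\label{Le3}
Assume {\rm (C$_a$)}. If $\rho$ and $g$ are $\cF_k$-measurable, $0\le\rho\le S^a_{k-1}$ and $|g|\le1$, then
\[
\Theta_n(\rho,g)\le5\exp(-a^4(n-k)/24).
\]
\end{Lemma}

\begin{Lemma}\label{Le4}
Assume {\rm (C$_a$)}. If $F,G\ge0$ are $\cF_k$-measurable and $F+G\le\Gamma S^a_{k-1}$ with a constant $\Gamma$, then
\[
\bbE'\big[(\hat F\wedge\hat G)\,\|\pi[F]-\pi[G]\|_{TV}\big]\le9\sqrt\Gamma\,e^{-a^4(n-k)/48}\Big(\bbE'\big(\sqrt F-\sqrt G\big)^2\Big)^{1/2}.
\]
\end{Lemma}

\section{Proofs of auxiliary Lemmata}
{\em Proof of Lemma \ref{Le1}.} We have $\bbE'(L_n-S_n)\le\bbE'[L_n;S_n<L_n]=p_n$. Also
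\[
(L_n-L_k)_+\le L_n-S_n+(e^{a(n-k)}-1)L_k,
\]
and $\bbE'|L_n-L_k|=2\bbE'(L_n-L_k)_+$. This gives (\ref{loss}). By the Cauchy--Schwarz inequality,
\[
\bbE(\ell_n)_-\le\bbE(e^{-\ell_n}-1)_+\le\bbE'(L_{n-1}-L_n)_+=\tfrac12\bbE'|L_n-L_{n-1}|\le\Delta_n .
\]
So $\kappa_n$ is well defined, and $\Delta_n^2=2\bbE(1-e^{-\ell_n/2})\le\kappa_n$. It follows that $\bbE(\ell_n)_+\le\kappa_n+\sqrt{\kappa_n}$. The recursion for $D$ implies
\[
a\,1(D_t>0)\le D_{t-1}-D_t+(\ell_t)_+ .
\]
Summing over $t$, dropping $-D_n$ and taking expectations, we get (\ref{queue}). \qed

\bigskip\noindent
{\em Proof of Lemma \ref{Le2}.} By (\ref{semi}) it suffices to find an $\cF_n$-measurable probability density $L^*$ which defines a law $q$-close at time $n$ and satisfies $\bbE'|L^*-L_n|\le\delta/2$. Choose an integer $i\ge1$, and then $a<\min(1,q/2)$, so that
\[
\sum_{r>i}e^{-qr}\le\delta/8,\qquad 4a+4a/q+2(e^{ai}-1)\le\delta/4 .
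\]

We first enforce the upper bounds in (B1). Let $M_k=\bbE'[S_n\mid\cF_k]\le L_k$; by (\ref{loss}), $M_{-1}\ge1-a$. Let $\tau$ be the first $k\in[-1,n]$ with $M_k<e^{-q/2}L_k$, and $\tau=n$ if there is none. Then $\tilde L_k=M_{k\wedge\tau}/M_{-1}$ is a $\bbP'$-martingale with mean one, and
\begin{equation}\label{upper}
\tilde L_j\le e^{q(n-k)}\tilde L_k,\qquad -1\le k<j\le n .
\end{equation}
Indeed, this is trivial on $\{\tau\le k\}$. On $\{\tau>k\}$ the bound $S_n\le e^{a(n-k)}L_k$ gives $M_{j\wedge\tau}\le e^{a(n-k)}L_k\le e^{a(n-k)+q/2}M_k$.

On $\{\tau<n\}$ we have $qM_\tau/2\le L_\tau-M_\tau$, and on $\{\tau=n\}$ we have $M_\tau=S_n$. Hence
\[
\bbE'|M_\tau-S_n|\le2\bbE'[M_\tau;\tau<n]\le(4/q)\,\bbE'(L_\tau-M_\tau)\le4a/q ,
\]
and so $\bbE'|\tilde L_n-L_n|\le2a+4a/q$. Let $s=(n-i)\vee(-1)$. Conditioning on $\cF_s$ and using (\ref{loss}), we obtain
\[
\bbE'|\tilde L_s-L_n|\le\bbE'|\tilde L_n-L_n|+\bbE'|L_s-L_n|\le\delta/4 .
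\]

To enforce the lower bounds, put
\[
L^*=\sum_{j=-1}^sc_j\tilde L_j,\qquad c_j=e^{-q(n-j)}\ \ (j<s),\qquad c_s=1-\sum_{j<s}c_j .
\]
Since $\sum_{j<s}c_j\le\delta/8$, we have $\bbE'|L^*-\tilde L_s|\le\delta/4$. Further, $L^*_k:=\bbE'[L^*\mid\cF_k]=\sum_jc_j\tilde L_{j\wedge k}$. For $k\ge s$ this equals $L^*$. For $k<s$, (\ref{upper}) gives $L^*\le e^{q(n-k)}L_k^*$, while
\[
L^*\ge\sum_{j<k}c_j\tilde L_j+c_k\tilde L_k\ge c_k\Big(\sum_{j<k}c_j\tilde L_j+\tilde L_k\Big)\ge e^{-q(n-k)}L^*_k .
\]
Thus $L^*$ has the required properties. \qed

\bigskip\noindent
{\em Proof of Lemma \ref{Le3}.} Let $m=n-k$ and $\Theta=\Theta_n(\rho,g)$; we may assume that $\Theta>0$. We construct two laws which are confusable at all times from $k$ to $n$, at an entropy cost of order $\ln(1/\Theta)$. Condition (C$_a$) will force this cost to be of order $m$.

\medskip\noindent
{\bf 1.} {\em Choice of a non-random level.} Let $g_1=\bbE^\rho[g\mid\cG_n]$ and $g_0=\bbE^\rho[g\mid\cY_n]$. Using regular conditional laws, define
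\[
\psi(c)=\bbE^\rho[(g_1-c)_+\mid\cY_n]\wedge\bbE^\rho[(g_1-c)_-\mid\cY_n],\qquad c\in\bbR .
\]
This function is non-negative and $1$-Lipschitz, and it vanishes outside $[-1,1]$. Hence $\int_{-1}^1\psi(c)\,dc\ge\psi(g_0)^2$. Also $\psi(g_0)=\frac12\bbE^\rho[|g_1-g_0|\mid\cY_n]$. As $\bbE'\rho\le1$, it follows that $\int_{-1}^1\bbE'[\rho\psi(c)]\,dc\ge\Theta^2/4$. Fix a number $c\in[-1,1]$ with
\begin{equation}\label{u}
u:=\bbE'[\rho\psi(c)]\ge\Theta^2/8 .
\end{equation}

\medskip\noindent
{\bf 2.} {\em Two confusable laws.} By (\ref{model}), the conditional expectation given $\cF_{t-1}$ of a bounded $\cG_t$-measurable variable is $\cG_{t-1}$-measurable. Therefore, for integrable $\cF_{t-1}$-measurable $F$,
\begin{equation}\label{markov}
\bbE'[F\mid\cG_t]=\bbE'\big[\bbE'[F\mid\cG_{t-1}]\mid\cG_t\big].
\end{equation}
Let $\phi_t=\bbE'[(g-c)\rho\mid\cG_t]$. With the convention $0/0=0$, define
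\[
Z^\pm_{k-1}=(g-c)_\pm\,\rho,\qquad Z_t^\pm=Z^\pm_{t-1}\frac{(\phi_t)_\pm}{\bbE'[Z^\pm_{t-1}\mid\cG_t]},\quad k\le t\le n .
\]
For $t\ge k$ the variable $Z_t^\pm$ is $\cF_t$-measurable. We claim that each fraction has numerator at most its denominator, so that $\bbE'[Z_t^\pm\mid\cG_t]=(\phi_t)_\pm$. For $t=k$ this is Jensen's inequality. For $t>k$, by induction and (\ref{markov}),
\[
\bbE'[Z^\pm_{t-1}\mid\cG_t]=\bbE'[(\phi_{t-1})_\pm\mid\cG_t]\ge\big(\bbE'[\phi_{t-1}\mid\cG_t]\big)_\pm=(\phi_t)_\pm .
\]
Thus $Z^\pm:=Z_n^\pm\le2\rho$, and $Z^\pm$ vanishes unless $\pm\phi_t>0$ for all $t\in[k,n]$. Since $\phi_n=(g_1-c)\bbE'[\rho\mid\cG_n]$, we also have $\hat Z^+\wedge\hat Z^-=\hat\rho\,\psi(c)$. Consequently
\[
d\bbP^\pm=\frac{Z^\pm}{u}\,\frac{\hat Z^+\wedge\hat Z^-}{\hat Z^\pm}\,d\bbP'
\]
are probability measures which coincide on $\cY_n$. They are separated by each of the events $\{\phi_t>0\}\in\cG_t$. So they are confusable at every time $t\in[k,n]$.

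\medskip\noindent
{\bf 3.} {\em The cost.} Let $L^\pm,D^\pm,\kappa^\pm$ correspond to $\bbP^\pm$, and let $L$ be the likelihood ratio which defines $S^a$. With $\Lambda=\ln(2/u)$ we have
\begin{equation}\label{dom}
L_t^\pm\le e^\Lambda S^a_{k-1}\le e^{\Lambda+a(k-1-j)}L_j,\qquad -1\le j<k\le t .
\end{equation}
In particular, $\Lambda\ge0$. Under $\bbP^\pm$ the ratio $L_j/L_j^\pm$ is a non-negative supermartingale starting from one. Its maximum $R^\pm$ over $-1\le j<k$ therefore satisfies $\bbP^\pm(R^\pm>r)\le1/r$, whence $\bbE^\pm\ln R^\pm\le1$. By (\ref{dom}) with $t=k$,
\[
D_k^\pm\le\Lambda+\ln R^\pm,\qquad \bbE^\pm D_k^\pm\le\Lambda+1 .
\]
By (\ref{dom}) with $t=n$, $j=k-1$, and Jensen's inequality,
\[
\sum_{t=k}^n\kappa_t^\pm=\bbE^\pm\ln\frac{L_n^\pm}{L_{k-1}^\pm}\le\Lambda+\bbE^\pm\ln\frac{L_{k-1}}{L_{k-1}^\pm}\le\Lambda .
\]
Now apply (C$_a$) at the times $k+1,\dots,n$, and (\ref{queue}) to both laws:
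\[
a^2m\le2\big(2\Lambda+1+\sqrt{m\Lambda}\big)\le 2+\frac{a^2m}2+\frac{6\Lambda}{a^2}.
\]
Hence $\Lambda\ge a^4m/12-1/3$. By (\ref{u}), $\Theta\le4e^{-\Lambda/2}\le5e^{-a^4m/24}$. \qed

\bigskip\noindent
{\em Proof of Lemma \ref{Le4}.} Let $\rho=F+G$ and $g=(F-G)/\rho$, with $0/0=0$, and define $g_1,g_0$ as in the previous proof. Then $\hat F\wedge\hat G=\hat\rho(1-|g_0|)/2$. Where this is positive, $\pi[F]-\pi[G]$ has the following density with respect to $\pi[\rho]$:
\[
\frac{1+g_1}{1+g_0}-\frac{1-g_1}{1-g_0}=\frac{2(g_1-g_0)}{1-g_0^2}.
\]
So the quantity to be estimated is at most $\Theta_n(\rho,g)$. The functional $\Theta_n$ is positively homogeneous in $\rho$, is a seminorm in $g$, and does not exceed $2\bbE'[\rho|g|]$. Write $g=g1(|g|\le r)+g1(|g|>r)$ and apply Lemma \ref{Le3} to the first part:
\[
\Theta_n(\rho,g)\le5\Gamma re^{-a^4(n-k)/24}+\frac2r\,\bbE'[\rho g^2],\qquad r>0 .
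\]
Finally, $\rho g^2\le2(\sqrt F-\sqrt G)^2$. Minimising over $r$ gives the assertion with the constant $\sqrt{80}<9$. \qed

\section{Proof of Theorem \ref{Thm1}}
{\bf 1.} Statements (i) and (ii) exclude each other. Suppose that (ii) fails, so that $\omega(q_0)\le1-\delta_0$ for some $q_0,\delta_0>0$. Take $a$ from Lemma \ref{Le2} with $q=q_0$ and $\delta=\delta_0/2$. If two laws are confusable at time $n$, then by (\ref{two}) one of them has $e_n\ge1$. By Lemma \ref{Le2}, that law has $p_n^a>a$. Hence (C$_a$) holds. The remaining steps use only (C$_a$), and their constants depend only on $a$.

\medskip\noindent
{\bf 2.} Let $b=a^4/96$. We show that for every exact law and every $n$,
\begin{equation}\label{master}
e_n(\bbP)\le13\sum_{k=0}^ne^{-b(n-k)/2}\Delta_k+2p_n^b(\bbP).
\end{equation}
In this step $S=S^b$; note that $S^b\le S^a$. By (\ref{semi}) and (\ref{loss}),
\begin{equation}\label{first}
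e_n(\bbP)\le N_n(S_n)+2p_n^b(\bbP).
\end{equation}
We interpolate between $F_{-1}=1$ and $F_n=S_n$ by
\[
F_k=L_k\wedge e^{b(n-k)}S_k,\qquad -1\le k\le n .
\]
For $k\ge0$ let $B_k=e^{b(n-k+1)}S_{k-1}$. The recursion for $S$ shows that two neighbours are truncated at the same level:
\[
F_k=L_k\wedge B_k,\qquad F_{k-1}=L_{k-1}\wedge B_k .
\]
Therefore
\begin{equation}\label{neigh}
\bbE'\big(\sqrt{F_k}-\sqrt{F_{k-1}}\big)^2\le\Delta_k^2,\qquad F_k+F_{k-1}\le2e^{b(n-k+1)}S^a_{k-1}.
\end{equation}
Moreover, $S_n\le e^{b(n-j)}S_j\le e^{b(n-j)}F_j$ for all $j\le n$, so that
\[
\hat S_n\le e^{b(n-k+1)}(\hat F_k\wedge\hat F_{k-1}).
\]
In particular, all the measures $\pi[F_k]$ are defined on $\{\hat S_n>0\}$. By (\ref{semi}), the triangle inequality, Lemma \ref{Le4} and (\ref{neigh}),
\begin{align*}
N_n(S_n)&\le\sum_{k=0}^ne^{b(n-k+1)}\,\bbE'\big[(\hat F_k\wedge\hat F_{k-1})\,\|\pi[F_k]-\pi[F_{k-1}]\|_{TV}\big]\\
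&\le\sum_{k=0}^n9\sqrt2\,e^{3b(n-k+1)/2}\,e^{-2b(n-k)}\Delta_k .
\end{align*}
Since $9\sqrt2\,e^{3b/2}\le13$, this and (\ref{first}) give (\ref{master}).

\medskip\noindent
{\bf 3.} Let us prove (i). As $e_n\le2$, we may assume here and in the next step that $q\le b/2$. Let $\bbP$ be $q$-close at time $n$. Then $p_n^b=0$. Taking (B1) with the index $k-1$ and conditioning on $\cF_k$, we find $|\ell_k|\le q(n-k+1)$. The inequality $(\sqrt x-\sqrt y)^2\le\frac14(x+y)\ln^2(x/y)$ yields $\Delta_k\le q(n-k+1)$. By (\ref{master}),
\[
\omega(q)\le13\,q\sum_{j\ge0}(j+1)e^{-bj/2}.
\]

\medskip\noindent
{\bf 4.} Assume (B1$'$). By Lemma \ref{Le1}, $\Delta_k\le q$. Let $d_j=(\ell_j)_+-\bbE[(\ell_j)_+\mid\cF_{j-1}]$ for $j\ge0$, and $d_j=0$ for $j<0$. These are martingale differences under $\bbP$, with $\bbE d_j^2\le q^2$ and $\ell_j\le d_j+b/2$. On the event which defines $p_n^b$ there is $m\ge1$ with
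\[
d_{n-m+1}+\dots+d_n>bm/2 .
\]
If $2^{i-1}<m\le2^i$, then one of the sums $\sum_{j=n-2^i+1}^td_j$, $t\le n$, exceeds $b2^i/8$ in absolute value. By Kolmogorov's inequality for martingales,
\[
p_n^b\le\sum_{i\ge0}\frac{64\,q^2}{b^22^i}=\frac{128\,q^2}{b^2}\le\frac{64\,q}b .
\]
Together with (\ref{master}) this proves (\ref{unif}).

\medskip\noindent
{\bf 5.} For (\ref{entr}) we may assume that $\Ent_n=\sum_{k=0}^n\kappa_k\le n+1$, since otherwise it holds with $C=2$. Then both $\sum_k\kappa_k$ and $\sum_k\sqrt{\kappa_k}$ are at most $\sqrt{(n+1)\Ent_n}$. Sum (\ref{master}) over time, and use $\Delta_k\le\sqrt{\kappa_k}$ and (\ref{queue}) with $D_{-1}=0$:
\[
\sum_{k=0}^ne_k(\bbP)\le\Big(\frac{13}{1-e^{-b/2}}+\frac4b\Big)\sqrt{(n+1)\Ent_n}.
\]
This completes the proof of Theorem \ref{Thm1}. \qed

\begin{Remark}
Under (A1), robustness may be checked for either of the two models. Indeed, if the exact model is robust, it satisfies (C$_a$) for some $a$ by step 1. If $|\ell_n|\le a/2$ for all $n$, then for any third law the probability $p_n^{a/2}$ relative to the wrong model is at least $p_n^a$ relative to the exact one. So the wrong model satisfies (C$_{a/2}$), and $\sup_ne_n\le Cq$ with $C$ depending only on the exact model.
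\end{Remark}

\section{Proof of Theorem \ref{Thm2} and of the Corollaries}
{\em Proof of Theorem \ref{Thm2}.} By steps 2--5 above it suffices to verify (C$_a$). Let $v=\bbE'V_0+2K/(1-\gamma)$, and take $m,\epsilon$ from (B3) for $R=8v$. Choose $a\in(0,1]$ so small that
\[
\gamma e^a\le\frac{1+\gamma}2,\qquad a+\frac{e^{a(m+1)}}8\le\frac14,\qquad \delta:=a+e^{am}-1<\frac\epsilon4 .
\]

\noindent
{\bf 1.} For any exact law, $S_k\le e^aS_{k-1}$ and $\bbE'S_k\le1$. So (B2) gives
\[
\bbE'[S_kV_{k+1}]\le\gamma e^a\,\bbE'[S_{k-1}V_k]+K ,
\]
and by induction $\bbE'[S_{k-1}V_k]\le v$ for all $k\ge0$. If $p_n\le a$ and $k=n-m\ge0$, then by (\ref{loss})
\begin{equation}\label{tight}
\bbP(V_k>R)\le a+\bbE'[S_n;V_k>R]\le a+e^{a(m+1)}v/R\le1/4 .
\end{equation}

\noindent
{\bf 2.} Suppose that $\bbP^+,\bbP^-$ are confusable at time $n$ and that both have $p_n\le a$. If $n<m$, then $\bbE'|L_n^\pm-1|\le2\delta<1$ by (\ref{loss}), which is impossible for mutually singular laws. So let $k=n-m\ge0$. Take $E\in\cG_n$ with $\bbP^+(E)=1$ and $\bbP^-(E)=0$, and let $\varphi=\bbP'(E\mid\cF_k)$ be computed from the kernels (\ref{model}). By (\ref{loss}),
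\[
|\bbE^\pm\varphi-\bbP^\pm(E)|=|\bbE'[L_k^\pm-L_n^\pm;E]|\le\delta,\qquad\mbox{whence}\quad \bbE^+\varphi-\bbE^-\varphi\ge1-2\delta .
\]
On the other hand, draw $Y_{1:k}$ from the common law, and then two signal histories from the conditional laws of $X_{0:k}$ under $\bbP^+$ and $\bbP^-$. By (\ref{tight}), both have $V_k\le R$ with probability at least $1/2$. In that case the two values of $\varphi$ differ by at most $1-\epsilon$, by (B3). Hence $\bbE^+\varphi-\bbE^-\varphi\le1-\epsilon/2$, which contradicts $\delta<\epsilon/4$. \qed

\bigskip\noindent
{\em Proof of Corollary \ref{Cor1}.} By Jensen's inequality (A4) persists, with other $\gamma$ and $K$, when $c$ is decreased. So (B2) holds with $V_n=e^{c|x_n|}$ for a small $c$. Given $r$, (A4) provides $r'\ge r$ such that the ball $B=\{|x'|\le r'\}$ has $P(x,B)\ge1/2$ for all $|x|\le r$. By (A2), where we may take $C_{r'}\ge1$, for $|x|,|v|\le r$ both $P(x,\cdot)$ and $P(v,\cdot)$ dominate $C_{r'}^{-1}P(x,\cdot\cap B)$. Attaching an observation by the same kernel $\Xi$ does not increase the total variation distance. Thus (B3) holds with $m=1$ and $\epsilon=1/(2C_{r'})$. \qed

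\bigskip\noindent
{\em Proof of Corollary \ref{Cor2}.} We may assume that $s\le1$. Let $q_\xi$ be the density of $\xi_1$.

\medskip\noindent
{\bf 1.} For (a) we use the discounted cost of a history, as in full information estimation \cite{KM}:
\[
J_0=|x_0|,\qquad J_n=\beta J_{n-1}+|x_n-f(x_{n-1})|+|y_n-h(x_n)|,\qquad V_n=J_n^s .
\]
Under $\bbP'$ we have $V_n\le\beta^sV_{n-1}+|\xi_n|^s+|\eta_n|^s$, so (B2) holds. If two histories have the same observations and $V_k\le R$, then (B4) gives
\[
|f(x_k)-f(x'_k)|\le M(1+2R^{1/s}).
\]
The function $z\mapsto\int q_\xi(x)\wedge q_\xi(x-z)\,dx$ is continuous and positive, hence bounded away from zero on balls. So (B3) holds with $m=1$. This proves (a) and, by Example 2, the sufficiency in (b).

\medskip\noindent
{\bf 2.} Suppose that the linear model is robust but $(A,H)$ is not detectable. Then there are $\lambda\in\mathbb C$ with $|\lambda|\ge1$, a complex row vector $w$ and a vector $z\in U$ such that $wA=\lambda w$ on $U$ and $wz=1$. Choose a bounded set $E\subset\bbR^d$ of positive measure such that $q_\xi$ is bounded away from zero on $E\cup(E+z)$. Let $\bbP^-$ and $\bbP^+$ be the laws of the system in which $\xi_1$ is uniform on $E$ and on $E+z$ respectively, everything else being unchanged.

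Since $z\in U$, these laws coincide on every $\cY_n$. They have $L^\pm_0=1$ and bounded $L_n^\pm=L_1^\pm$ for $n\ge1$. So $\Delta_k=0$ for $k\ge2$, and $p_n^b=0$ for large $n$. By (\ref{two}) and (\ref{master}),
\begin{equation}\label{expo}
\big\|(\bbP^+-\bbP^-)|_{\cG_n}\big\|_{TV}=O(e^{-bn/2}).
\end{equation}

\medskip\noindent
{\bf 3.} The row vector $wA^d-\lambda^dw$ vanishes on $U$, so it equals $\sum_{i=0}^{d-1}c_iHA^i$ for some row vectors $c_i$. Hence, for $j\ge1$,
\[
wX_{j+d}=\lambda^dwX_j+\sum_{i=0}^{d-1}c_iY_{j+i}+\zeta_j ,
\]
where $\zeta_j$ is a fixed linear function of $\xi_{j+1:j+d}$ and $\eta_{j:j+d-1}$. For $n=1+rd$ it follows that
\[
T_n=wX_1+\sum_{i=0}^{r-1}\lambda^{-(i+1)d}\zeta_{1+id}
\]
differs from $\lambda^{1-n}wX_n$ by a function of $Y_{1:n}$, and so is $\cG_n$-measurable. The law of $T_n$ under $\bbP^+$ is its law under $\bbP^-$ shifted by one.

As $|\lambda|\ge1$, we have $\bbE^-|T_n|^s=O(n)$. Thus there is an integer $N=O(n^{1/s})$ with $\bbP^-(|T_n|<N/2)\ge3/4$. The shift by $N$ moves the law of $T_n$ by at least $1$ in total variation. By the triangle inequality, the shift by one moves it by at least $1/N$. This contradicts (\ref{expo}). \qed

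\end{document}
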